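# Shuffling the Data, Erasing the Memory: The Sharp Smoothing Threshold for Large-Step Reshuffled SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing has been added to random reshuffling as a device for making Markov chain arguments work. We show that at large constant step sizes it decides whether the method is stable, and we find the critical amount.

Consider $n$ operators that are $L$-Lipschitz, with $\mu$-strongly monotone mean and variance at most $\sigma^2$ at the solution. Let $\kappa=L/\mu$, and take a step size with $\kappa^2\log n/(nL)\ll\gamma\ll\mu/L^2$. For $\kappa\ge100$, and with dimension, horizon and initial distance polynomial in $n$, the worst-case critical standard deviation of the noise added per step is
$$\gamma\sigma\,e^{-(1+o(1))B},\qquad B=\gamma n\Big[\mu+(L-\mu)\log\big(1-\tfrac{\mu}{L}\big)\Big]\asymp\frac{\gamma n\mu^2}{L}.$$
Above this level, outside an event of vanishing probability, every iterate after the first epoch follows the stationary law of with-replacement SGD up to a lower-order Wasserstein error. Below it, there are smooth nonconvex functions with average exactly $\frac\mu2\|x\|^2$ on which, with high probability, each of a prescribed number of epochs ends exponentially far from the solution. The proofs identify $e^{-B}$ as the smallest amplitude through which a lasting record of the used samples must pass.

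## 1 Introduction

Finite-sum variational inequality problems (VIPs) include empirical risk minimization and equilibrium computation in smooth games. They are commonly solved by stochastic gradient steps of constant size $\gamma$. Suppose the $n$ components are $L$-Lipschitz and their mean is $\mu$-strongly monotone. If indices are drawn with replacement, every $\gamma\lesssim\mu/L^2$ gives a limiting mean squared error (MSE) of $\mathcal O(\gamma)$. The dataset size plays no role, and the components need not be monotone.

▶ Implementations usually draw indices by *random reshuffling* (RR), with one fresh permutation per epoch. For convex components, RR is known to tolerate steps of order $1/L$ (Nagaraj et al., 2019; Liu, 2026). For merely Lipschitz components, the published multi-epoch guarantees we know of need $\gamma=\mathcal O(1/(nL))$ or less (Das et al., 2022; Emmanouilidis et al., 2024; Li, 2026).

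▶ Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026) study RR together with Richardson–Romberg extrapolation, again for $\gamma=\mathcal O(1/(nL))$. Their algorithm includes *Gaussian smoothing*, which gives the epoch-level chain a transition density. They report that smoothing appears unnecessary on large datasets, and they leave its dependence on the dataset size open.

These two issues are linked. An iterate can record which samples have been used, and this record predicts the samples still to come. Noise can destroy the record. We therefore ask:

> *How much smoothing does reshuffling need in order to run at the step sizes of with-replacement SGD?* (★)

**Our contributions.** We answer (★) with the exact constant in the exponent.

> **Main Result** *(Informal; see Corollary 4.3).* Let the components be $L$-Lipschitz and their mean $\mu$-strongly monotone, with $\kappa=L/\mu\ge100$. Let $\kappa^2\log n/(nL)\ll\gamma\ll\mu/L^2$, and let the dimension, horizon and initial distance be polynomial in $n$. Add Gaussian noise of standard deviation $\gamma\sigma e^{-aB}$ to each coordinate at each step.
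>
> If $0<a<1$, then with high probability RR has the $\mathcal O(\gamma\sigma^2/\mu)$ error of with-replacement SGD on every instance.
>
> If $a>1$, then on some instance, with high probability, every epoch ends at distance at least $(\sigma/\mu)e^{\gamma\mu n}$ from the solution.

⋆ *Exponentially small noise suffices.* Smoothed RR is close in total variation to a process that remembers only the last $n/\kappa$ samples. The marginals of that process are close to the with-replacement stationary law. No differentiability is needed.

⋆ *Less noise fails.* We build a minimization problem that stores the used samples in the iterate and loses amplitude at nearly the smallest rate the upper bound permits.

⋆ *The dependence on dataset size is explicit.* At a fixed step size in this range, the required smoothing decays exponentially in $n$, but it is never zero in the worst case.

## 2 Problem setup and assumptions

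**Variational inequalities.** Given $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$ with $n\ge2$, we seek $x^*$ with $F(x^*)=0$, where $F=\frac1n\sum_iF_i$. Minimization is the case $F_i=\nabla f_i$.

**Assumption 2.1 (Lipschitz components).** Each $F_i$ is $L$-Lipschitz.

**Assumption 2.2 (Strongly monotone mean).** For all $x,y$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.

The solution $x^*$ then exists and is unique. Increasing $L$ if necessary, we take $\kappa=L/\mu\ge2$. We fix $\sigma>0$ with $\frac1n\sum_i\|F_i(x^*)\|^2\le\sigma^2$. The letter $C$ denotes absolute constants.

**The forgetting exponent.** Put $\bar\mu(\theta)=(\mu-\theta L)/(1-\theta)$. This function decreases from $\mu$ and vanishes at $\theta=1/\kappa$.

**Proposition 2.3.** *If $U\subset[n]$ and $|U|\le\theta n$ with $\theta\le1/\kappa$, then the average of the $F_i$ over $i\notin U$ is strongly monotone with modulus $\bar\mu(\theta)$.*

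*Proof.* We have $\sum_{i\notin U}\langle F_i(x)-F_i(y),x-y\rangle\ge(n\mu-|U|L)\|x-y\|^2$. Divide by $n-|U|$ and use that $\bar\mu$ decreases. ∎

Define
$$B=\gamma n\int_0^{1/\kappa}\bar\mu(\theta)\,d\theta=\gamma n\big[\mu+(L-\mu)\log(1-1/\kappa)\big]=\gamma nL\sum_{k\ge2}\frac{\kappa^{-k}}{k(k-1)}.$$
The series shows that
$$\frac{\gamma\mu n}{2\kappa}\le B\le\frac{\gamma\mu n}{\kappa}.\tag{1}$$

## 3 The algorithmic framework

We study the inner loop of Emmanouilidis et al. (2026), with the smoothing level $s\ge0$ left free.

> **Algorithm 1 (Smoothed SGD–RR).** For each epoch $k=0,1,\dots$, let $(i_{kn},\dots,i_{kn+n-1})$ be a fresh uniform permutation of $[n]$. Starting from a deterministic $x_0$, update
> $$x_{t+1}=x_t-\gamma F_{i_t}(x_t)+sZ_t,\tag{2}$$
> where the $Z_t\sim\mathcal N(0,I_d)$ are independent of each other and of the indices.

The benchmark is (2) with i.i.d. uniform indices. Write
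$$V=\gamma^2\sigma^2+ds^2,\qquad\Phi^2=\frac{V}{\gamma\mu},$$
and let $W_2$ be the quadratic Wasserstein distance. The following fact is standard.

**Proposition 3.1.** *Let $\gamma\le\mu/(2L^2)$ and draw indices with replacement. One step multiplies $W_2^2$ between two laws by at most $1-\gamma\mu$, and*
$$\mathbb E\|x_{t+1}-x^*\|^2\le(1-\gamma\mu)\,\mathbb E\|x_t-x^*\|^2+2V.$$
*There is a unique invariant law $\pi_\gamma$ with finite second moment, and $\int\|x-x^*\|^2d\pi_\gamma\le2\Phi^2$.*

*Proof.* For the first claim, couple the indices and the noise and expand the square. For the second, also use $\frac1n\sum_i\|F_i(x)\|^2\le2L^2\|x-x^*\|^2+2\sigma^2$. The last follows from the contraction principle. ∎

## 4 Theoretical Guarantees

### 4.1 Convergence guarantees above the threshold

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold, with $\gamma\le\mu/(8L^2)$, $B\ge100\log n$ and $s>0$. For every horizon $T$, the iterates of Algorithm 1 can be coupled with a process $(\tilde x_t)$ so that the following hold.*

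*(i) The event $\mathcal E=\{x_t=\tilde x_t\text{ for all }t\le T\}$ satisfies*
$$\mathbb P(\mathcal E^c)\le\frac{\sqrt{\|x_0-x^*\|^2+TV}}{s}\,\exp\Big(-\big(1-\gamma L^2/\mu\big)B\Big).$$

*(ii) For every $t$ with $n/\kappa<t\le T$,*
$$W_2^2\big(\mathrm{law}(\tilde x_t),\pi_\gamma\big)\le C\,\frac{\log n}{B}\,\Phi^2,\qquad\mathbb E\big[\|x_t-x^*\|^2\mathbf 1_{\mathcal E}\big]\le C\Phi^2 .$$

**Remark 1.** The choice $s=\gamma\sigma/\sqrt d$ gives $\Phi^2=2\gamma\sigma^2/\mu$, which is the with-replacement error. The step $\gamma=\mu/(8L^2)$ is allowed once $n\ge C\kappa^3\log n$. The dimension, the horizon and the ratio $\|x_0-x^*\|/(\gamma\sigma)$ may then be as large as $e^{cB}$, for a small absolute $c>0$.

**Remark 2.** Suppose $ds^2\le\gamma^2\sigma^2$. By (1) and (ii), the mean of $\tilde x_t$ is within $C(\sigma/\mu)\sqrt{\kappa\log n/n}$ of the mean of $\pi_\gamma$. If $\gamma$ and $2\gamma$ both satisfy the hypotheses, any Richardson–Romberg bias bound for $\pi_\gamma$ and $\pi_{2\gamma}$ therefore transfers to the coupled processes, up to an additive error of this order.

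### 4.2 Blow-up below the threshold

**Theorem 4.2.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $\sigma>0$, $K\ge1$ and*
$$\kappa\ge100,\qquad\gamma\le\frac{\mu}{C_\varepsilon L^2},\qquad B\ge C_\varepsilon\log(nK).$$
*Then there are $C^\infty$ functions $f_1,\dots,f_n$ in dimension $d\le C_\varepsilon nK$, and a point $x_0$, such that*

- *each $\nabla f_i$ is $L$-Lipschitz and $\frac1n\sum_if_i(x)=\frac\mu2\|x\|^2$, so that $x^*=0$;*
- *$\|\nabla f_i(0)\|\le\sigma$ for all $i$, and $\|x_0\|=\gamma\sigma$.*

*For every $0\le s\le\gamma\sigma e^{-(1+\varepsilon)B}$, with probability at least $1-e^{-B/20}$, Algorithm 1 satisfies*
$$\|x_{kn}-x^*\|\ge\frac\sigma\mu\,e^{\gamma\mu n}\qquad\text{for all }k=1,\dots,K.$$

**Remark 3.** On the same instance and with the same $s$, with-replacement SGD has MSE $\mathcal O(\gamma\sigma^2/\mu)$ at all times, by Proposition 3.1. The case $s=0$, $K=1$ shows that noise added only at the ends of epochs cannot prevent the first blow-up.

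**Corollary 4.3 (Critical smoothing level).** *Fix $\sigma,\mu,a>0$ and $L\ge100\mu$. Let $n\to\infty$ with $\gamma\to0$ and $\gamma n/\log n\to\infty$. Let $K$ be polynomially bounded in $n$, and set $s=\gamma\sigma e^{-aB}$.*

*(i) Suppose $a<1$. Consider any instances satisfying Assumptions 2.1–2.2 with $d$ and $\|x_0-x^*\|$ polynomially bounded in $n$. There are events $\mathcal E$ of probability tending to one with*
$$\max_{n\le t\le Kn}\mathbb E\big[\|x_t-x^*\|^2\mathbf 1_{\mathcal E}\big]\le C\gamma\sigma^2/\mu.$$

*(ii) Suppose $a>1$. There are such instances on which $\min_{1\le k\le K}\|x_{kn}-x^*\|\ge(\sigma/\mu)e^{\gamma\mu n}$ with probability tending to one.*

*Proof.* Here $B/\log n\to\infty$, so polynomial factors are $e^{o(B)}$ and $ds^2=o(\gamma^2\sigma^2)$. For (i), Theorem 4.1 gives $\mathbb P(\mathcal E^c)\le e^{-(1-a-o(1))B}$. For (ii), apply Theorem 4.2 with $\varepsilon<\min\{a-1,1\}$. ∎

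| Aspect | Emmanouilidis et al. (2026) | This work |
|---|---|---|
| Mean operator | weakly quasi-strongly monotone | strongly monotone |
| Step size | $\mathcal O(1/(nL))$ | $\kappa^2\log n/(nL)\lesssim\gamma\lesssim\mu/L^2$ |
| Role of smoothing | provides a transition density | decides worst-case stability |
| Smoothing level | prescribed | sharp threshold (Corollary 4.3) |
| Type of guarantee | in expectation | high probability, long finite horizon |

## 5 Conclusion

In the large-step range studied here, reshuffling can fail because the iterate remembers the epoch. A trace of a sample used $\theta n$ steps ago must fade at rate about $\gamma\bar\mu(\theta)$ until $\theta=1/\kappa$, and after that it can grow. The total fading is $e^{-B}$. Noise above this amplitude erases the trace and restores with-replacement accuracy. Noise below it can leave the trace intact.

---

# Supplemental Material

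## A Additional Related Literature

**Random order with nonconvex components.** The closest earlier work is Sherman et al. (2021). They observe that deleting up to $n/(2\kappa)$ components preserves strong convexity, and deduce that SGD is stable for that many steps. They modify the algorithm to cover the rest of a pass. Proposition 2.3 and Lemma C.1 are their argument with the exact modulus retained.

Garber et al. (2020) obtain dimension-dependent bounds under Lipschitz Hessians. Kim et al. (2025) prove exponential slowdowns for a fixed order, and conjecture from experiments that RR is robust.

**Large steps and stationary laws.** Liu (2026) and Chen and Zhang (2026) treat large steps with convex components. Emmanouilidis (2027) surveys the area. For the with-replacement stationary law and its extrapolation, see Dieuleveut et al. (2020) and Vlatakis-Gkaragkounis et al. (2023).

**Borrowed techniques.** Absorbing a small displacement into Gaussian noise is the idea behind privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022). Nearly orthogonal codes, and iterates that store the sample, come from generalization lower bounds (Feldman, 2016; Amir et al., 2021; Schliserman et al., 2024).

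### Limitations

1. Theorem 4.1 holds with high probability over a finite horizon. It gives no unconditional moment bound.
2. We assume a strongly monotone mean, which is more restrictive than quasi-strong monotonicity. We say nothing about step sizes with $B<100\log n$.
3. The hard instance depends on $\gamma$ and $K$, and its derivatives beyond the second are large. The restriction $\kappa\ge100$ is not optimized.
4. The results are worst-case statements, and we report no experiments.

## B Proof Roadmap

Appendix C compares Algorithm 1 with a process that, at each time, is restarted from $x^*$ about $n/\kappa$ steps earlier. Moving the restart point by one step displaces this process by roughly $\sqrt V e^{-B}$. The Gaussian noise hides the displacement.

Appendix D constructs three kinds of terms:

- *Marks* record the most recent samples.
- *Amplifiers* keep a code for the used set from fading faster than necessary.
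- *Relays* merge the code with the new marks, in a bounded number of stages.

Once the code covers more than $n/\kappa$ samples, the unused components make it grow.

## C Proof of Stability above the Threshold (Theorem 4.1)

Let $m=\lfloor n/\kappa\rfloor$. By (1) and the hypotheses, $m\ge1$, $\gamma\mu n\ge1$ and $B\le n$. For $t\ge r$, let $Y_t^{(r)}$ follow (2) from the value $x^*$ at time $r$, using the indices and noise of Algorithm 1.

### C.1 Preparatory lemmas

We use one property of reshuffling repeatedly. Condition only on $i_r,\dots,i_{t-1}$. Then $i_t$ is uniform outside the set $U$ of those indices that were drawn in the same epoch as time $t$, and $|U|\le t-r$. We never condition on indices drawn before time $r$.

**Lemma C.1 (Contraction within a window).** *Consider two runs of (2) with common indices and noise from time $r+1$ on, whose values at time $r+1$ are functions of $(i_r,Z_r)$. For $1\le\ell\le m$, their difference $\delta$ satisfies*
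$$\mathbb E\|\delta_{r+1+\ell}\|^2\le Q_\ell\,\mathbb E\|\delta_{r+1}\|^2,\qquad Q_\ell=\exp\Big(-2\gamma\sum_{l=1}^\ell\bar\mu(l/n)+\ell\gamma^2L^2\Big).$$
*Moreover,*
$$Q_m\le e^{2\gamma\mu}e^{-2(1-\gamma L^2/\mu)B},\qquad Q_\ell\le e^{-\gamma\mu\ell/2}\quad(\ell<m).\tag{3}$$

*Proof.* At time $t=r+l$, condition on the indices and noise from times $r,\dots,t-1$. These determine both runs. Proposition 2.3 bounds the conditional mean of $\|\delta_{t+1}\|^2$ by $(1-2\gamma\bar\mu(l/n)+\gamma^2L^2)\|\delta_t\|^2$. Iterating gives the first claim.

Since $\bar\mu$ decreases and is nonnegative on $[0,1/\kappa]$, we have $\gamma\sum_{l=0}^m\bar\mu(l/n)\ge B$. By (1), $m\gamma^2L^2\le2(\gamma L^2/\mu)B$. This bounds $Q_m$.

For $\ell<m$, the inequality $\bar\mu(l/n)\ge\mu-lL/n$ gives $\sum_{l=1}^\ell\bar\mu(l/n)\ge\mu\ell/2$. Now use $\gamma L^2\le\mu/8$. ∎

Define the finite-memory process by $\tilde x_t=x_t$ for $t\le m$, and $\tilde x_t=Y_t^{(t-m)}$ for $t>m$.

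**Lemma C.2 (Noise hides the restarts).** *The total variation distance between the laws of $(x_t)_{t\le T}$ and $(\tilde x_t)_{t\le T}$ is at most the bound in Theorem 4.1(i).*

*Proof.* We may assume $T>m$. The process satisfies
$$\tilde x_{t+1}=\tilde x_t-\gamma F_{i_t}(\tilde x_t)+sZ_t-\Delta_t,$$
where $\Delta_t=0$ for $t<m$, and
$$\Delta_m=x_{m+1}-Y^{(1)}_{m+1},\qquad\Delta_t=Y_{t+1}^{(t-m)}-Y_{t+1}^{(t-m+1)}\quad(t>m).$$
The noise $Z_t$ cancels in each difference. Hence $\Delta_t$ is a function of the indices and $Z_0,\dots,Z_{t-1}$. By induction, these noise vectors can be recovered from the indices and $\tilde x_0,\dots,\tilde x_t$.

Condition on the whole index sequence and on the past of the process. The next value of $\tilde x$ is Gaussian with covariance $s^2I$, and its mean differs from that of (2) by $\Delta_t$. By the chain rule, the relative entropy of the law of $(i,\tilde x)$ with respect to that of $(i,x)$ equals
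$$\frac1{2s^2}\sum_{t<T}\mathbb E\|\Delta_t\|^2 .$$

Each single index is uniform. So $\mathbb E\|Y^{(r)}_{r+1}-x^*\|^2\le V$, and $\mathbb E\|x_1-x^*\|^2\le\|x_0-x^*\|^2+2V$ by Proposition 3.1. Lemma C.1 then gives
$$\sum_{t<T}\mathbb E\|\Delta_t\|^2\le Q_m\big(\|x_0-x^*\|^2+TV\big).$$
Apply Pinsker's inequality, (3), and $e^{\gamma\mu}\le2$. ∎

**Lemma C.3 (Short windows resemble independent sampling).** *Let $h\le n/(4\kappa)$. Then $Y^{(r)}_{r+h}$ can be coupled with the $h$-th with-replacement iterate started at $x^*$ so that their mean squared distance is at most $C(\kappa h/n)\Phi^2$.*

*Proof.* At each step, let $I$ be the reshuffled index and $U$ the excluded set described above. Toss an independent coin with success probability $|U|/n$. On success draw $J$ uniformly from $U$, and otherwise put $J=I$. Given the past $\mathcal G$ of the window, $J$ is uniform on $[n]$.

Let $\hat Y$ use the indices $J$ and the same noise as $Y$. It is a with-replacement run, so $\mathbb E\|\hat Y-x^*\|^2\le2\Phi^2$.

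Put $\delta=Y-\hat Y$ and $D=F_I(\hat Y)-F_J(\hat Y)$. Then
$$\delta_+=\delta-\gamma\big(F_I(Y)-F_I(\hat Y)\big)-\gamma D .$$
Proposition 2.3 applies with modulus at least $3\mu/4$. Young's inequality and $2\gamma L^2\le\mu/4$ give
$$\mathbb E\|\delta_+\|^2\le(1-\gamma\mu)\mathbb E\|\delta\|^2+\frac{4\gamma}\mu\,\mathbb E\big\|\mathbb E[D\mid\mathcal G]\big\|^2+2\gamma^2\,\mathbb E\|D\|^2.\tag{4}$$

For the middle term, note that
$$\mathbb E[D\mid\mathcal G]=-\frac1{n-|U|}\sum_{i\in U}\big(F_i(\hat Y)-F(\hat Y)\big).$$
The set $U$ is uniform with a deterministic size, and $\sum_iF_i(x^*)=0$. Hence $\mathbb E\|\sum_{i\in U}F_i(x^*)\|^2\le h\sigma^2$. By Lipschitz continuity,
$$\mathbb E\big\|\mathbb E[D\mid\mathcal G]\big\|^2\le C\,\frac{h\sigma^2+h^2L^2\Phi^2}{n^2}.$$

For the last term, $D=0$ unless the coin succeeds. Given success, $I$ and $J$ are each marginally uniform. So $\mathbb E\|D\|^2\le C(h/n)(\sigma^2+L^2\Phi^2)$.

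Iterating (4) from $\delta=0$ yields
$$\mathbb E\|\delta\|^2\le C\Big[\frac hn\cdot\frac{\sigma^2}{\mu^2n}+\Big(\frac{\kappa h}n\Big)^2\Phi^2+\frac hn\Big(\frac{\gamma\sigma^2}\mu+\frac{\gamma L^2}\mu\Phi^2\Big)\Big].$$
Finish with $\sigma^2/(\mu^2n)\le\gamma\sigma^2/\mu\le\Phi^2$ and $\gamma L^2\le\mu$. ∎

### C.2 Assembling the lemmas

Part (i) follows from Lemma C.2 by a maximal coupling.

For (ii), take $h=\lceil16\log n/(\gamma\mu)\rceil$. By (1), $\kappa h/n\le17\log n/B<1/4$. For $t>m$, telescope over the restart times and apply (3):
$$\big\|\tilde x_t-Y_t^{(t-h)}\big\|_{L^2}\le\sum_{\ell=h}^{m-1}\sqrt{VQ_\ell}\le n^{-3}\Phi .$$
By Proposition 3.1, the $h$-th with-replacement iterate from $x^*$ is within $\sqrt2\,n^{-8}\Phi$ of $\pi_\gamma$ in $W_2$.

Combining these two estimates with Lemma C.3 and $B\le n$ gives the first bound in (ii). The second follows from $\int\|x-x^*\|^2d\pi_\gamma\le2\Phi^2$. ∎

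## D Proof of Blow-up below the Threshold (Theorem 4.2)

It suffices to treat sufficiently small $\varepsilon$, with $1+C\varepsilon$ in place of $1+\varepsilon$ for an absolute $C$. Rescaling space, we assume $\gamma\sigma=1$. Put
$$q=1-\gamma\mu,\qquad M=nK,\qquad\eta=\varepsilon^3/100 .$$
We take $C_\varepsilon$ large. By (1), the hypotheses then give $\gamma\mu\ge1/n$ and $n/\kappa\ge B$, and $n$ is as large as we need in terms of $\varepsilon$.

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$.

### D.1 Preparatory lemma: exponentially many amplifiers

To get the exact constant, we need $2^n$ directions that act as if they were orthogonal, in dimension $\mathcal O(n)$.

**Lemma D.1.** *There is $\tau\in(0,1/4)$, depending only on $\eta$, with the following property. For every $R>0$ there are $p\le C_\eta n$, unit vectors $c_v\in\mathbb R^p$ at mutual distance at least $1$, and smooth functions $\varphi_v$ on $\mathbb R^p$, indexed by $v\subset[n]$, such that:*

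*(i) $\|\sum_va_v\nabla^2\varphi_v\|\le1+\eta/8$ everywhere, whenever all $|a_v|\le1$;*

*(ii) $\langle w,\nabla\varphi_v(w)\rangle\ge0$ and $\sum_v\langle w,\nabla\varphi_v(w)\rangle\le(1+\eta/8)\|w\|^2$;*

*(iii) every $\varphi_v$ vanishes on $\{\|w\|\le\tau R\}$;*

*(iv) if $y\ge R$ and $\|w-yc_v\|\le\tau y/4$, then $\nabla\varphi_v(w)=\langle w,c_v\rangle c_v$, and $\nabla\varphi_{v'}(w)=0$ for $v'\ne v$.*

*Proof.* Normalized random sign vectors in dimension $p=\lceil Cn\tau^{-6}\rceil$ satisfy $|\langle c_v,c_{v'}\rangle|\le\tau^3$ for all $v\neq v'$ with positive probability. Fix such a family.

Let $\ell=\log(1/(2\tau))$. Put $g(t)=\beta(\log(t/\tau)/\ell)$ for $t>0$, and $g(t)=0$ otherwise. Thus $g=0$ below $\tau$ and $g=1$ above $1/2$. Define
$$\varphi_v(w)=\tfrac12\langle w,c_v\rangle^2\,g\big(\langle w,c_v\rangle/\|w\|\big)\,g\big(\|w\|/R\big),\qquad\varphi_v(0)=0 .$$
Properties (iii) and (iv) follow directly.

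Fix $w\ne0$, and let $t_v=\langle w,c_v\rangle/\|w\|$. Only the indices in $A=\{v:t_v>\tau\}$ contribute at $w$. Their Gram matrix has norm at most $1+|A|\tau^3$. Therefore $|A|\tau^2\le1+|A|\tau^3$, so $|A|\le2/\tau^2$, and
$$\sum_{v\in A}\langle e,c_v\rangle^2\le1+2\tau\qquad\text{for every unit vector }e.\tag{5}$$

For $v\in A$, write $\varphi_v=\frac12a^2G$, with $a=\langle w,c_v\rangle$ and $r=\|w\|$. Here $G\in[0,1]$ is a function of $(\log a,\log r)$ whose first and second partial derivatives are at most $C/\ell$. Along a unit vector $e$,
$$|D_eG|\le\frac C\ell\Big(\frac{|\langle e,c_v\rangle|}a+\frac1r\Big),\qquad|D_e^2G|\le\frac C\ell\Big(\frac{\langle e,c_v\rangle^2}{a^2}+\frac1{r^2}\Big).$$
Consequently,
$$|D_e^2\varphi_v|\le\langle e,c_v\rangle^2+\frac C\ell\big(\langle e,c_v\rangle^2+t_v^2\big).$$
Radial differentiation gives $0\le\langle w,\nabla\varphi_v\rangle\le(1+C/\ell)a^2$. Summing over $A$ with (5), and taking $\tau$ small, proves (i) and (ii). ∎

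### D.2 Choice of parameters

**Stages.** Let $b=\lceil\varepsilon n/\kappa\rceil$ and $N=\lceil20n/(\kappa b)\rceil$. Put $m_i=ib$ and $\theta_i=m_i/n$ for $0\le i\le N$. Then
$$N\le20/\varepsilon+1,\qquad20/\kappa\le\theta_N\le21/\kappa .$$
The *trigger steps* within an epoch are $t_i=m_{i+1}$ for $i<N$, and $t_N=\lfloor n/2\rfloor$.

**Multipliers.** For a gain $\lambda\in[1-2\varepsilon,1-\varepsilon]\cdot\gamma(L-\mu)$, set
$$\rho_i=q+\lambda\,\frac{\theta_i}{1-\theta_i}.$$
Each $i\ge1$ has one value of $\lambda$ for which $\rho_i=1$. Choose $\lambda$ at distance at least $\varepsilon\gamma(L-\mu)/(2N+2)$ from all of these values. Since $\theta_i\ge\varepsilon/\kappa$ for $i\ge1$, and $\rho_0=q$, we get
$$|\rho_i-1|\ge\eta\gamma\mu\quad(0\le i\le N),\qquad\log\rho_N\ge16\gamma\mu,\qquad\rho_N\le2.\tag{6}$$

**Amplitudes.** Set $\alpha_0=1$ and, for $0\le i\le N$,
$$z_i=\alpha_i\rho_i^{\,t_i-m_i},\qquad\alpha_{i+1}=M^{-8}\min\{z_i,q^b\}\quad(i<N).$$
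Stage $i$ will start at amplitude $\alpha_i$ and trigger the next stage at amplitude $z_i$. By induction, $q^b$ and all the $\alpha_i,z_i$ are at least
$$\alpha_*=M^{-8N}\prod_{i<N}\min\{\rho_i,1\}^b .$$

We have $(-\log\rho_i)_+\le\gamma\bar\mu(\theta_i)_++C\varepsilon\gamma\mu$. Since $\bar\mu$ decreases, its left Riemann sum satisfies
$$\gamma b\sum_{i<N}\bar\mu(\theta_i)_+\le B+\gamma\mu b .$$
Now use (1), $Nb\le21n/\kappa$, $b\le2\varepsilon n/\kappa$ and $B\ge C_\varepsilon\log M$. They give
$$M^{-8}\alpha_*\ge e^{-(1+C\varepsilon)B}.\tag{7}$$
This is where the exact exponent enters. It remains to prove blow-up whenever $s\le M^{-8}\alpha_*$.

For small $\varepsilon$, (7) gives $\alpha_*\ge e^{-2B}$. Since $t_N-m_N\ge n/4$, (6) then gives $z_N\ge e^{3\gamma\mu n}$.

**Pushes and widths.** Define
$$\nu_i=\alpha_{i+1}\rho_{i+1},\qquad r_i=\tfrac{\eta\gamma\mu}{100}\min\{z_i,q^b\}\qquad(i<N),$$
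$$\nu_N=q^{-(n-t_N-1)},\qquad r_N=\tfrac{\eta\gamma\mu}{100}z_N .$$
Since $\nu_N\le e^{2\gamma\mu n}\le M^{-8}z_N$, every $i$ satisfies
$$\nu_i\le200\,nM^{-8}r_i/\eta.\tag{8}$$

### D.3 The components

Apply Lemma D.1 with $R=\alpha_*/2$. The variable $x$ consists of a mark register $u\in\mathbb R^n$ and code registers $w_{k,i}\in\mathbb R^p$, for $0\le k<K$ and $0\le i\le N$. Thus $d\le C_\varepsilon nK$. Initially $w_{0,0}=c_\varnothing$, and all other registers are zero.

For $\varnothing\ne v\subsetneq[n]$, put
$$\chi_j(v)=\begin{cases}1,&j\notin v,\\-(n-|v|)/|v|,&j\in v.\end{cases}$$
Note that $\sum_j\chi_j(v)=0$.

We take $f_j=\frac\mu2\|x\|^2+H_j/\gamma$, so that (2) becomes
$$x_{t+1}=qx_t-\nabla H_{i_t}(x_t)+sZ_t.$$
The function $H_j$ is the sum of the following terms.

**Marks.** Include $-\langle u,e_j-\mathbf 1/n\rangle$.

**Amplifiers.** For each $k$ and each $i\ge1$, include
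$$A^i_j(w_{k,i})=-(\rho_i-q)\sum_{|v|=m_i}\chi_j(v)\,\varphi_v(w_{k,i}).$$
In the region of Lemma D.1(iv), a step multiplies the $c_v$ coordinate by $\rho_i$ if $j\notin v$, and by $q-\lambda$ if $j\in v$. It multiplies the orthogonal part by $q$.

**Relays.** For stage $i$, define
$$\psi_v(w)=1-\beta\Big(\frac{200\|w-z_ic_v\|}{\eta\gamma\mu z_i}-1\Big),\qquad\zeta(w,c)=\langle w,c\rangle\Big[1-\beta\Big(\frac{2\|w\|}{r_i}-1\Big)\Big].$$
The functions $\psi_v$ have disjoint supports.

For $i<N$, let $\bar u=\frac1n\sum_{l=0}^{kn+t_i-1}q^l$, and define
$$\xi_l(u)=\beta\Big(\frac{u_l+\bar u-q^b(1+\gamma\mu/2)}{r_i}\Big),\qquad R_S(u)=\prod_{l\in S}\xi_l(u)\prod_{l\notin S}\big(1-\xi_l(u)\big).$$
Relay $(k,i)$ is then
$$-\nu_i\sum_{|v|=m_i}\ \sum_{\substack{S\subset[n]\setminus v\\|S|=b}}\psi_v(w_{k,i})\,R_S(u)\,\chi_j(v\cup S)\,\zeta(w_{k,i+1},c_{v\cup S}).$$
For $k<K-1$, relay $(k,N)$ is
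$$-\nu_N\sum_{|v|=m_N}\psi_v(w_{k,N})\,\chi_j(v)\,\zeta(w_{k+1,0},c_\varnothing).$$
We call the register inside $\psi$ the *source* of the relay, and the register inside $\zeta$ its *target*.

**Lemma D.2.** *The $f_j$ have all the properties listed in Theorem 4.2.*

*Proof.* Every term is smooth and sums to zero over $j$. Only the marks have nonzero gradient at the origin, so $\|\nabla f_j(0)\|\le1/\gamma=\sigma$.

The amplifiers act on separate registers, and their coefficients are at most $\lambda$ in absolute value. By Lemma D.1(i), their total Hessian has norm at most $(1-\varepsilon/2)\gamma(L-\mu)$.

For the relays, the sums over $S$ of $|R_S|$, $\|\nabla R_S\|$ and $\|\nabla^2R_S\|$ are at most $1$, $Cn/r_i$ and $Cn^2/r_i^2$. The function $\zeta$ and its first two derivatives are at most $r_i$, $C$ and $C/r_i$. The first two derivatives of $\psi_v$ are at most $C/r_i$ and $C/r_i^2$. Also $|\chi_j|\le n$. So each relay has
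$$\text{gradient at most }C\nu_in^2,\qquad\text{Hessian at most }C\nu_in^3/r_i.\tag{9}$$
By (8), the Hessians of all relays sum to at most $CK(N+1)n^4M^{-8}/\eta\le\varepsilon\gamma(L-\mu)/2$. Hence $\|\nabla^2H_j\|\le\gamma(L-\mu)$ and $\|\nabla^2f_j\|\le L$. ∎

### D.4 Assembling the lemmas: the trajectory

**The good event.** We require two conditions during the first $K$ epochs.

- (G1) The part of each $Z_t$ in each register has norm at most $n$.
- (G2) Let $v$ consist of the first $m_N$ indices of an epoch. For every $t\le n$, at most $\theta_Nt+n/\kappa$ of the first $t$ indices of the next epoch lie in $v$.

By Gaussian concentration, (G1) fails with probability at most $M^3e^{-n}$.

Hoeffding (1963) showed that a hypergeometric count $X$ with $m$ draws satisfies $\mathbb P(X-\mathbb EX\ge a)\le e^{-2a^2/m}$. Each count in (G2) is hypergeometric with $m_N$ draws and mean $\theta_Nt$. So (G2) fails with probability at most $Me^{-2n/(21\kappa)}$.

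The total failure probability is at most $e^{-B/20}$. Assume both conditions from now on.

**Step 1: the marks can be read.** Without noise and relays,
$$u_l(t)=\sum_{t'<t}q^{t-1-t'}\big(\mathbf 1\{i_{t'}=l\}-1/n\big).$$
By (G1) and (9), the actual register differs from this at all times by at most
$$\frac{sn+CKNn^2M^{-8}q^b}{\gamma\mu}\le\frac{\gamma\mu q^b}{10},$$
whatever the relays do.

Consider time $kn+t_i$ with $i<N$, and let $S$ be the set of the last $b$ indices. For $l\in S$, the unperturbed value of $u_l+\bar u$ is at least $q^{b-1}\ge q^b(1+\gamma\mu)$.

For $l\notin S$, earlier epochs contribute at most $q^{t_i}/(1-q^n)$. The current epoch contributes at most $q^b$, and contributes only if $t_i\ge2b$. In either case the unperturbed value is at most
$$q^b(1+2q^b)\le q^b(1+\gamma\mu/4),$$
because $q^b\le e^{-\varepsilon B}$.

Therefore, near the current value of $u$, relay $(k,i)$ has $R_S\equiv1$ and $R_{S'}\equiv0$ for all $S'\ne S$.

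**The induction.** Number the steps of an epoch $0,\dots,n-1$. Call a relay *inactive* if it vanishes near the current iterate. We prove the following by induction on time.

> **(P)** During epoch $k$, relay $(k,i)$ is inactive except at step $t_i$. At that step it adds $\nu_ic$ to its target and exerts no other force. Here $c$ is the code of the first $m_{i+1}$ indices of the epoch if $i<N$, and $c=c_\varnothing$ if $i=N$. Relay $(k-1,N)$ and all relays of later epochs are inactive.

The remaining relays affect only $u$ and registers of earlier epochs. Assume (P) up to the present time.

**Step 2: waiting registers.** Apart from $w_{0,0}$, a code register that has not yet been pushed has norm at most $sn/(1-q)\le sn^2$. Indeed, this quantity is below $\tau R$, so the amplifier is off. It is also below $\min_ir_i/2$. So the outgoing relay is inactive, and the register lies where the function $\zeta$ of its incoming relay is linear.

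**Step 3: tracking.** Let $v$ be the set of the first $m_i$ indices of epoch $k$. Once $w_{k,i}$ has been pushed, its *nominal amplitude* at step $t$ is
$$y_t=\alpha_i\rho_i^{\,t-m_i}.$$
For $i=0$ this means $y_t=q^t$, with $t$ counted from the start of epoch $k$ and possibly negative. It agrees with the initialization and with the choice of $\nu_N$.

All indices from step $m_i$ to the end of the epoch lie outside $v$. As long as $y_t\ge\alpha_*/2$, we claim that
$$\|w_{k,i}-y_tc_v\|\le M^{-5}y_t.\tag{10}$$
To see this, note that (10) places the register in the region of Lemma D.1(iv). There its part orthogonal to $c_v$ stays below $sn^2$. The ratio $\langle w_{k,i},c_v\rangle/y_t$ starts within $2sn^2/\alpha_*$ of $1$, and changes by at most $2sn/\alpha_*$ per step. Over at most $2n$ steps, the total relative error is at most $8n^2M^{-8}\le M^{-5}$. This proves (10) by induction.

**Step 4: each relay fires on time.** By (6), $|y_t-z_i|\ge\eta\gamma\mu z_i/2$ whenever $t\ne t_i$. While (10) holds, the outgoing relay is therefore inactive at all steps other than $t_i$.

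At step $t_i$, (10) gives $\psi_v\equiv1$ near the source. The current index has not been used earlier in the epoch, so its coefficient $\chi_j$ equals $1$. By Steps 1 and 2, the relay is locally equal to $-\nu_i\langle\text{target},c\rangle$. It thus acts as stated in (P).

**Step 5: no relay fires twice in its epoch.** If $\rho_i>1$, then (10) holds until the epoch ends, and Step 4 applies.

Suppose $\rho_i<1$. Just after the trigger, the source has norm at most $(1-\eta\gamma\mu/2)z_i$. For every $w$ and $j$, Lemma D.1(i)–(ii) and $\chi_j\le1$ give
$$\begin{aligned}\|qw-\nabla A^i_j(w)\|^2&\le\big[q^2+2q(\rho_i-q)(1+\eta/8)+\gamma^2L^2\big]\|w\|^2\\&\le\big[\rho_i^2+\eta\gamma\mu/2\big]\|w\|^2\le(1-\eta\gamma\mu/2)\|w\|^2 .\end{aligned}$$
Here we used $\rho_i-q\le\gamma\mu$, $\gamma L^2\le\eta\mu/4$ and (6). For $i=0$ the same bound holds with no amplifier.

The noise adds at most $sn\le\eta\gamma\mu z_i/8$ per step. So the norm stays at most $(1-\eta\gamma\mu/2)z_i$, and the relay remains inactive.

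**Step 6: the previous epoch does not interfere.** By (6), $w_{k,N}$ ends epoch $k$ with nominal amplitude at least $z_Ne^{8\gamma\mu n}$. Continue this amplitude through epoch $k+1$, using the multiplier $q-\lambda$ for indices in $v$ and $\rho_N$ for the others.

Let $a_t$ count the indices in $v$ among the first $t$ steps. By (G2) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the product of these multipliers is at least
$$-\gamma\mu t-\lambda\,\frac{a_t-\theta_Nt}{1-\theta_N}-t\gamma^2L^2\ge-4\gamma\mu n .$$
The nominal amplitude therefore stays above $z_Ne^{4\gamma\mu n}$.

The argument of Step 3 continues to apply, so $\|w_{k,N}\|>2z_N$ throughout epoch $k+1$. Its incoming relay is inactive because $2z_N>r_{N-1}$. Its outgoing relay is inactive because the source is far from the trigger amplitude. This completes the induction for (P).

**Conclusion.** By (10), at the end of each of the $K$ epochs,
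$$\|x\|\ge\tfrac12z_Ne^{8\gamma\mu n}\ge e^{10\gamma\mu n}\ge\frac{e^{\gamma\mu n}}{\gamma\mu},$$
since $1/(\gamma\mu)\le n\le e^{\gamma\mu n}$. Restoring the unit of length $\gamma\sigma$ gives $\|x_{kn}\|\ge(\sigma/\mu)e^{\gamma\mu n}$ for $k=1,\dots,K$. Together with (7) and Lemma D.2, this proves Theorem 4.2. ∎
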